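# Exact False Alarm Asymptotics, Uniform in the Sample Size and the Null Distribution, for a Class of Log-Linear Hypothesis Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholds of asymptotically optimal tests on finite alphabets are usually set from a chi-square limit. That limit does not give the relative error at small false alarm probabilities, and it is not uniform over the null hypothesis. We show that the false alarm probability of the likelihood ratio test at threshold $y\ge1$, divided by its chi-square approximation, equals an explicit bounded factor plus $O(y^{-\delta})$ for some $\delta>0$. For a given model the error bound is uniform over all sample sizes and all null distributions of full support, however small the expected counts. The result holds for hierarchical log-linear hypotheses with $k$ cells, $r$ parameters and $k\ge 2r+3$, and for two-sample homogeneity on at least five letters. It yields Bahadur–Rao asymptotics, including at thresholds that reach the boundary of the simplex, and the exact asymptotics of the worst-case false alarm probability. Subject to these size conditions, it covers Hoeffding's test, Gutman's test, and the statistics used for outlier and tree-structure testing.

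## I. INTRODUCTION

Many tests involving unknown distributions are justified by their error exponents. Examples arise in goodness of fit [2], classification [3], outlier detection [4] and the learning of trees [5]. An exponent is too coarse for choosing a threshold. Unnikrishnan and Huang [1] therefore approximated the false alarm probabilities of such tests by chi-square limits in the manner of Wilks [6]. They closed by suggesting that refinements of Bahadur–Rao type [7] might be more accurate, although harder to obtain.

Weak convergence leaves two gaps. It concerns a fixed false alarm probability, whereas the optimality of the tests concerns exponentially small ones. It also concerns a fixed null distribution, whereas a threshold must work for every distribution in the null class. The second gap is real, since cells with small expected counts change the limit [8].

In this paper we address both gaps for a class of log-linear hypotheses. The class contains the hierarchical models whose numbers of cells and parameters satisfy $k\ge2r+3$, and two-sample homogeneity on at least five letters. Let $T$ be the log-likelihood ratio from $n$ observations, with $d$ degrees of freedom. We prove that for $y\ge1$,

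$$P_\mu\{T>y\}=\bigl(B_\mu(y/n)+O(y^{-\delta})\bigr)\,P\{\chi^2_d>2y\}.$$

The factor $B_\mu$ is obtained by integrating the Jeffreys density over a polytope. The error term does not depend on $n$ or on the null distribution $\mu$, so the only quantity that has to be large is the threshold. We may therefore maximize over $\mu$, or take $y$ proportional to $n$. The implied constant depends on the model and is not made explicit. The robust test of [1], whose null class is not log-linear in general, is not covered.

The idea of correcting the chi-square tail by a bounded factor is due to earlier authors. Hoeffding [9] found the order of the false alarm probability of his test under restrictions on the threshold. The closest work is that of Woodroofe [10]. He showed, for a fixed null parameter in an exponential family and under regularity conditions, that the chi-square tail has the right order but may be off by a constant. See also [11], [12]. Away from the boundary of the simplex, $B_\mu$ is the factor predicted by the saddlepoint method [13]. To our knowledge, neither the uniformity in $n$ and $\mu$ nor the validity of the formula across the boundary was known.

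Two other lines of work give estimates of different kinds. The convergence rates in [14], [15] bound the absolute error for a fixed simple null. The inequalities in [16]–[18] hold for all $n$ and $\mu$ with explicit constants, but they do not determine the tail. For instance, [17] gives $e^{-y}(ey/(k-1))^{k-1}$, while the worst-case order found here is $e^{-y}y^{d/2-1}$.

Our proof is a Fourier-analytic local limit theorem in the tradition of Stone [19]. The Jeffreys density enters as it does in the asymptotics of normalized maximum likelihood [20]. The main difficulty is that different cells fluctuate on unrelated scales, and that the density is singular in the small cells. We handle both with a Hölder inequality of the type in [21], whose exponents are adapted to the expected counts.

Section II states the result and applies it to specific tests. Section III shows the limits of the approximation, and Section IV concludes. The proofs are in the appendix.

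**Notation:** We write $\mathcal P(\mathsf Z)$ for the distributions on a finite set $\mathsf Z$, $\mu(f)$ for $\sum_z\mu(z)f(z)$, and $D(\cdot\|\cdot)$ for relative entropy in nats. The type of the data is $\Gamma_n$, while $\Gamma(\cdot)$ is the gamma function. The distribution function of $\chi^2_d$ is $F_d$.

## II. EXACT ASYMPTOTICS AND ERROR PROBABILITY ESTIMATES

Let $\mathsf Z$ be a set of $k$ cells, partitioned into groups $\mathsf Z_1,\dots,\mathsf Z_K$. We observe $K$ independent samples, the $s$-th consisting of $n_s\ge1$ i.i.d. observations in $\mathsf Z_s$. Put $n=\sum_sn_s$, let $N_z$ be the count of cell $z$, and let $\Gamma_n=N/n$. We describe the law of the data by $\mu\in\mathcal P(\mathsf Z)$ with $\mu(\mathsf Z_s)=n_s/n$, so that sample $s$ is drawn from $\mu(\cdot\,|\,\mathsf Z_s)$.

Let $W\subset\mathbb R^{\mathsf Z}$ be an $r$-dimensional subspace that is spanned by integer vectors and contains the indicator of each group. Given a positive function $\nu$ on $\mathsf Z$, the null class and the test statistic are

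$$\mathbb P=\{\mu>0:\ \mu(\mathsf Z_s)=n_s/n\ \text{for all }s,\ \ \log(\mu/\nu)\in W\},\qquad T=n\inf_{\mu\in\mathbb P}D(\Gamma_n\|\mu).$$

There are $d=k-r$ degrees of freedom. By the *model* we mean $\mathsf Z$, its partition and $W$. The model does not include $\nu$ or the sample sizes.

A set of $r$ cells is a *basis* if functions in $W$ are determined by their values on it. The model is *balanced* if some random basis contains each cell with probability $r/k$. This holds whenever a transitive group of permutations of the cells preserves $W$: apply a uniformly chosen group element to a fixed basis. In particular, every hierarchical log-linear model, and hence every undirected graphical model, is balanced, because the values of each variable may be relabeled.

We work under either of the following assumptions.

**(A1)** The model is balanced and $k\ge2r+3$. In this case put $\delta_0=\min\{\frac12,\frac{k-2r-2}{12r}\}$.

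**(A2)** The null hypothesis is that two samples on an alphabet $\mathsf X$ have the same distribution, and $|\mathsf X|\ge5$. In this case put $\delta_0=\min\{\frac12,\frac{|\mathsf X|-4}{12}\}$.

For $\mu\in\mathbb P$, the distributions whose maximum likelihood fit is $\mu$ form the $d$-dimensional polytope

$$\mathcal F_\mu=\{q\in\mathcal P(\mathsf Z):q(f)=\mu(f)\text{ for all }f\in W\}.$$

Let $\mathrm{vol}_\mu$ be its volume measure for the Euclidean norm $\|u\|_\mu^2=\sum_z u(z)^2/\mu(z)$, and let $\tau_\mu=\max_{q\in\mathcal F_\mu}D(q\|\mu)$. Define

$$J_\mu(\tau)=\int_{\{q\in\mathcal F_\mu:\,D(q\|\mu)\le\tau\}}\prod_z\sqrt{\frac{\mu(z)}{q(z)}}\;d\mathrm{vol}_\mu(q),\qquad B_\mu(\tau)=\frac{\Gamma(d/2)\,J_\mu'(\tau)}{(2\pi)^{d/2}\,\tau^{d/2-1}},\tag{1}$$

with $B_\mu(0)=1$. Thus $B_\mu$ compares the growth of a weighted divergence ball with that of a Euclidean ball of radius $\sqrt{2\tau}$.

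**Lemma II.1.** *Under (A1) or (A2), $J_\mu$ is continuously differentiable on $(0,\infty)$. The function $B_\mu$ is positive on $[0,\tau_\mu)$ and zero on $[\tau_\mu,\infty)$. For a constant $C$ depending only on the model,*

$$B_\mu(\tau)\le C,\qquad |B_\mu(\tau)-1|\le C\sqrt{\tau/\min_z\mu(z)}.$$

The main result is the following.

**Theorem II.2.** *Assume (A1) or (A2), and let $0<\delta<\delta_0$. There is a constant $C$, depending only on the model and $\delta$, such that for all $\nu$, all sample sizes, all $\mu\in\mathbb P$ and all $y\ge1$,*

$$\left|\frac{P_\mu\{T>y\}}{1-F_d(2y)}-B_\mu(y/n)\right|\le Cy^{-\delta}.\tag{2}$$

*The same bound holds for the event $\{T\ge y\}$.*

Together with Lemma II.1, this shows that the uncorrected chi-square tail has small relative error when $y$ is large and every expected count is large compared with $y$. The next corollary needs no such condition on the counts.

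**Corollary II.3.** *Assume (A1) or (A2), and let $0<\delta<\delta_0$.*

*(i) There is a constant $C$, depending only on the model, such that $P_\mu\{T>y\}\le C(1-F_d(2y))$ for all sample sizes, all $y\ge0$ and all $\mu$ in the closure of $\mathbb P$.*

*Now fix $\nu$ and the fractions $n_s/n$.*

*(ii) Fix $\mu\in\mathbb P$ and $0<\tau<\tau_\mu$. As $n\to\infty$, uniformly in $0\le y\le n\tau$,*

$$P_\mu\{T>y\}=(1+o(1))\,B_\mu(y/n)\,(1-F_d(2y)).$$

*At the upper end of this range,*

$$P_\mu\{T>n\tau\}=(2\pi)^{-d/2}J_\mu'(\tau)\,n^{d/2-1}e^{-n\tau}\,(1+O(n^{-\delta})).\tag{3}$$

*(iii) Put $B^*=\sup_{\mu\in\mathbb P}B_\mu$, and fix $0<\tau<\sup_{\mu\in\mathbb P}\tau_\mu$. Uniformly in $n$ and $1\le y\le n\tau$,*

$$\sup_{\mu\in\mathbb P}P_\mu\{T>y\}=(1+O(y^{-\delta}))\,B^*(y/n)\,(1-F_d(2y)).\tag{4}$$

*Proof:* Part (i) is trivial for $y\le1$. Otherwise it follows from (2), the boundedness of $B_\mu$, and the continuity of the probability in $\mu$.

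In (ii), $B_\mu$ is bounded below on $[0,\tau]$, so (2) gives relative error $O(y^{-\delta})$. Bounded values of $y$ are covered by Wilks' theorem and $B_\mu(0+)=1$.

For (iii), take the supremum in (2), and bound $B^*$ below using one $\mu$ with $\tau_\mu>\tau$. ∎

Formula (4), evaluated at the observed value of $T$, approximates the p-value for the composite null hypothesis. Although the counts lie on a lattice, (3) has no oscillating factor, unlike the one-dimensional lattice formula in [7]. We now turn to specific tests.

### A. Goodness of fit tests

Take $K=1$ and let $W$ consist of the constants. Then $T=nD(\Gamma_n\|\mu)$ is Hoeffding's statistic, and (A1) holds for $k\ge5$.

Let $\Theta$ have the Dirichlet$(\frac12,\dots,\frac12)$ law, and let $\varphi_\mu$ be the density of $D(\Theta\|\mu)$. Then $J_\mu'=\pi^{k/2}\varphi_\mu/\Gamma(k/2)$, and (3) becomes

$$P_\mu\{D(\Gamma_n\|\mu)>\tau\}=\frac{\sqrt\pi\,\varphi_\mu(\tau)}{2^{(k-1)/2}\,\Gamma(k/2)}\,n^{(k-3)/2}e^{-n\tau}\,(1+O(n^{-\delta})).$$

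This holds for every $0<\tau<\log(1/\min_z\mu(z))$, which is the whole range of the statistic. For the uniform law on eight letters the range extends to $\log8$. The divergence ball already touches the boundary of the simplex at $\log(8/7)$.

### B. Homogeneity testing

For $K$ samples on $\mathsf X$, take $\mathsf Z=\{1,\dots,K\}\times\mathsf X$ and $\nu\equiv1$, and let $W$ consist of the functions $f_1(s)+f_2(x)$. Then $T=\sum_sn_sD(\Gamma^s\|\bar\Gamma)$, where $\Gamma^s$ is the type of sample $s$ and $\bar\Gamma$ is the pooled type. Here $d=(K-1)(|\mathsf X|-1)$.

Assumption (A1) reads $(K-2)(|\mathsf X|-2)\ge5$. The case $K=2$, which is Gutman's test, is covered by (A2) when $|\mathsf X|\ge5$. The sample sizes need not be comparable.

Under (A2) the proof gives slightly more. The bound (2) holds conditionally on the pooled type, with $B$ evaluated at the fitted distribution, and with $B=0$ if some letter is unobserved. It therefore also approximates the permutation p-value.

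### C. Tests for multiple hypotheses

The tests with rejection in [1, Sec. II-D] compute one statistic per hypothesis. They accept a hypothesis when its statistic is the only one below the threshold. An error requires the statistic of the true hypothesis to reach the threshold. Theorem II.2 evaluates the probability of that event, and so gives an upper bound on the error probability.

*1) Classification with empirically observed statistics:* The statistic of the true hypothesis is the two-sample statistic. The theorem applies for $|\mathsf X|\ge5$.

*2) Universal outlier hypothesis testing:* With $K+1$ strings, the statistic of the true hypothesis is the homogeneity statistic of the $K$ typical strings. The theorem applies when $(K-2)(|\mathsf X|-2)\ge5$. Its limit has $(K-1)(|\mathsf X|-1)$ degrees of freedom. The rescaled limit stated in [1, Prop. II.7] has the same mean but a different law.

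*3) Variable dependency:* For a given tree on $p$ variables with values in $\mathsf X$, we have $k=|\mathsf X|^p$ and $r=|\mathsf X|+(p-1)|\mathsf X|(|\mathsf X|-1)$. Assumption (A1) holds whenever $p\ge3$, $|\mathsf X|\ge2$ and $p+|\mathsf X|\ge7$.

The alphabet sizes and dimensions simulated in [1, Sec. III] all satisfy these conditions.

## III. LIMITS OF THE APPROXIMATION

For Hoeffding's test with $k\ge10$, Theorem II.2 allows every $\delta<1/2$. The first part of the next proposition shows that no exponent above $1/2$ is possible. The second part shows that a large number of degrees of freedom cannot replace our assumptions.

**Proposition III.1.** *(i) For Hoeffding's test with $k\ge5$, the conclusion of Theorem II.2 is false for every $\delta>1/2$.*

*(ii) For any $d\ge1$, consider the hypothesis that two binary variables are conditionally independent given a variable with $d$ values. This model is hierarchical, with $k=4d$ and $r=3d$. Under the uniform distribution, the ratio $P_\mu\{T>y\}/(1-F_d(2y))$ is unbounded over $n$ and $y$.*

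## IV. CONCLUSION AND FUTURE WORK

For the log-linear hypotheses satisfying (A1) or (A2), one correction factor describes small false alarm probabilities. It applies to dense and sparse tables, to moderate and large deviations, and to the worst case over the null class. For these tests it supplies the refinement proposed in [1].

Several questions remain. We have not made the constants explicit or studied the numerical accuracy at moderate thresholds. It would be useful to obtain a uniform formula for moment classes, and to identify the distributions that maximize $B_\mu(\tau)$. Proposition III.1 also raises the problem of finding the correct prefactor when $J_\mu$ is infinite.

## APPENDIX

Throughout, $y\ge1$ and $0<\delta<\delta_0$ are given, and $\epsilon>0$ is as small as we wish. We write $\langle t\rangle=1+y|t|$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the model, $\delta$, $\epsilon$ and the orders of derivatives. Since $\delta<\delta_0$ is arbitrary, it suffices to prove (2) with error $y^{-\delta+O(\epsilon)}$.

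Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$.

### A. One-dimensional estimates

We treat Poisson and binomial counts together. A *coordinate* has parameters $\lambda>0$ and $M\in[2\lambda,\infty]$. On $[0,M]$ put $v(x)=x(1-x/M)$, and define $h$ by $h(\lambda)=h'(\lambda)=0$ and $h''=1/v$. With $g(x)=x^xe^{-x}/\Gamma(x+1)$, let

$$\bar w=(2\pi v)^{-1/2},\qquad w(x)=\begin{cases}g(x),&M=\infty,\\ g(x)g(M-x)/g(M),&M<\infty.\end{cases}$$

Both weights are zero outside $[0,M]$. When $M$ is infinite or an integer, $w(m)e^{-h(m)}$ is the Poisson or binomial mass function with mean $\lambda$.

Stirling's formula and its derivatives give

$$|(w/\bar w-1)^{(j)}|\lesssim v^{-1-j}\qquad\text{where }v\ge1.\tag{5}$$

We also have

$$h(x)\ge x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2.\tag{6}$$

Call the coordinate *heavy* if $\lambda>100y$, and *light* otherwise. Its *scale* is $L=\sqrt{\lambda y}$ if it is heavy and $L=y$ if it is light. In both cases,

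$$L\ge y,\qquad 1+\sqrt\lambda\lesssim L/\sqrt y.\tag{7}$$

We cover $\{h\le4y,\ v>0\}$ by intervals called *blocks*, each with a size $\ell$ and a parameter $Y$.

- A heavy coordinate has the single block $\{h\le4y\}$, with $\ell=L$ and $Y=y$. By (6) it lies in $[0.64\lambda,1.44\lambda]$.
- For a light coordinate and each $\ell\in2^{\mathbb Z}$, the blocks are the at most two components of $\{\ell/2\le v\le2\ell,\ h\le4y\}$, with $Y=\ell$. By (6), only sizes $\ell\lesssim\min(y,M)$ occur.

Every block has length $O(\ell)$ and satisfies $Y\le\ell$. On the block,

$$v\asymp\ell^2/Y,\qquad |h'|\lesssim y/\ell,\qquad |h^{(j)}|\lesssim Y/\ell^{j}\quad(j\ge2).\tag{8}$$

Only the bound on $h'$ for a light block needs comment. It follows from $0\le h(x\pm\ell/4)\le h(x)\pm\ell h'(x)/4+O(\ell)$.

An *amplitude* is a smooth function $a$ supported in a block, with $|a^{(j)}|\lesssim\sqrt Y\ell^{-1-j}$ for all $j\ge0$. For a light coordinate, apply a smooth nonnegative dyadic partition of unity to $v(x)$. By (8), $\bar w\chi(h/y)$ is then a sum of amplitudes, one for each block. By (5), $w\chi(h/y)$ is a sum of amplitudes over the blocks with $\ell\ge2$, plus, in the light case, a bounded remainder supported in $\{v\le2\}$. That set contains $O(1)$ integers.

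For a block $I$, fix $x_I\in I$ and put $\omega=1+|t|Y$. Every amplitude on $I$ satisfies

$$\Bigl|\int a(x)e^{ith(x)+i\theta x}dx\Bigr|\lesssim E_I(t,\theta):=\sqrt{Y/\omega}\,\Bigl(1+\frac{\ell\,|\theta+th'(x_I)|}{\omega}\Bigr)^{-4}.\tag{9}$$

To see this, substitute $x=x_I+\ell\xi$. Up to a constant, the phase becomes $\ell(\theta+th'(x_I))\xi+\psi(\xi)$. Here $|\psi''|\asymp|t|Y$, and all derivatives of $\psi$ are $O(|t|Y)$. If the linear coefficient is $O(\omega)$, use the trivial bound or van der Corput's second derivative estimate [22, Ch. VIII]. Otherwise integrate by parts five times.

Define the envelopes

$$E(t,\theta)=\sum_IE_I(t,\theta),\qquad E^\circ(t,\theta)=\mathbb I\{\text{light}\}+\sum_{I:\,\ell\ge2}\ \sum_{j\in\mathbb Z}E_I(t,\theta+2\pi j).$$

Up to a constant, $E$ bounds the Fourier transform of $\bar w\chi(h/y)e^{ith}$. By Poisson summation, $E^\circ$ likewise bounds the Fourier series of $w\chi(h/y)e^{ith}$ on the integers.

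### B. A multilinear bound

In this subsection and the next, $A$ is an $r\times k$ integer matrix with columns $a_z$, such that $A\mathbb Z^k=\mathbb Z^r$ and $k\ge2r+3$. We assume that some random basis of columns contains each column with probability $r/k$, and that $\delta$ is less than the number $\delta_0$ in (A1). Each $z$ carries a coordinate as above, with arbitrary parameters. Put

$$\beta=\frac k2-r-1,\qquad \Lambda=\max_{S\text{ basis}}\prod_{z\in S}L_z,\qquad Q=\frac{y^{k/2-1}}{\Lambda},\qquad \Omega(t)=yQ\langle t\rangle^{-1-\beta+\epsilon},$$

and $|\theta|_*=\max_zL_z|\theta\cdot a_z|$. Since $6\delta r<\beta$,

$$\int_{\mathbb R}\Omega(t)\langle t\rangle^{5\delta r}dt\lesssim Q.\tag{10}$$

**Lemma A.1.** *For $0\le\alpha\le2\delta$ and all real $t$,*

$$\int_{\mathbb R^r}(1+|\theta|_*)^\alpha\prod_zE_z(t,\theta\cdot a_z)\,d\theta\lesssim\Omega(t)\langle t\rangle^{2\alpha r},\tag{11}$$

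$$\int_{[0,2\pi]^r}\prod_zE_z^\circ(t,\theta\cdot a_z)\,d\theta\lesssim\Omega(t)(1+|t|)^{k-r}.\tag{12}$$

*Suppose that for one light coordinate $z_0$ we retain only blocks with $\ell\lesssim\ell_0$. In (12) we also retain its constant term, and we require $\ell_0\ge1$. Then the right-hand sides may be multiplied by*

$$(\ell_0\langle t\rangle/y)^\delta.\tag{13}$$

*Proof:* **Choice of exponents.** Let $S_0$ be the given random basis. If $z_0$ is specified and $k\ge4r$, condition $S_0$ on not containing $z_0$.

Choose a maximal independent set of heavy columns greedily, in decreasing order of $L_z$. Complete it to a basis $S$ using columns of $S_0$. The added columns are light, and light columns all have the smallest scale. Hence $\prod_{z\in S}L_z=\Lambda$ for every outcome.

Put $e_z=P\{z\in S\}$, so that $\sum_ze_z=r$ and $\prod_zL_z^{e_z}=\Lambda$. For light $z$, put $\gamma_z=\frac12-(1+\alpha)e_z$. We claim that these numbers are bounded below by a positive constant and that $\gamma_{z_0}\ge\delta$. Note that $\alpha r<(k-2r)/6$.

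- Without conditioning, $e_z\le r/k$, so $\gamma_z\ge(k-2r)/(3k)$. This exceeds $\delta$ when $k<4r$.
- With conditioning, $e_{z_0}=0$ and $e_z\le r/(k-r)$. The claim follows because $2\alpha r<(k-2r)/3<k-3r$.

**Hölder's inequality.** For nonnegative functions $\phi_z$,

$$\int\prod_z\phi_z(\theta\cdot a_z)\,d\theta\lesssim\prod_z\|\phi_z\|_{1/e_z},\tag{14}$$

both on $\mathbb R^r$ and on the torus. Indeed, bound the factors with $e_z=0$ by their suprema. Write the remaining product as $\prod_S(\prod_{z\in S}\phi_z^{1/e_z})^{P(S)}$ and apply Hölder's inequality. For each $S$, the map $\theta\mapsto(\theta\cdot a_z)_{z\in S}$ has a nonzero integer determinant, and it preserves Haar measure on the torus.

Because $S$ maximizes $\prod L_z$, each $a_z$ is a combination of columns in $S$ whose scales are at least $L_z$. Otherwise an exchange would increase the product. Thus $1+|\theta|_*\lesssim\prod_{z\in S}(1+L_z|\theta\cdot a_z|)$. Taking the geometric mean over $S$ gives

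$$(1+|\theta|_*)^\alpha\lesssim\prod_z(1+L_z|\theta\cdot a_z|)^{\alpha e_z}.\tag{15}$$

**Norms of the envelopes.** The center and the width of $E_I$ are both $O(\langle t\rangle/\ell)$, by (8). Hence, for $0\le e\le1$,

$$\|(1+L|\cdot|)^{\alpha e}E_I\|_{1/e}\lesssim\sqrt Y\,\ell^{-e}\,\omega^{e-1/2}\,(L\langle t\rangle/\ell)^{\alpha e}.\tag{16}$$

For a light block, the right side is $\lesssim\min(\ell,\ell_1)^{1/2-e}(y\langle t\rangle/\ell)^{\alpha e}$, where $\ell_1=y/\langle t\rangle$. When $e=e_z$, the terms with $\ell\le\ell_1$ form a geometric series with exponent $\gamma_z$. There are $O(\log(2\langle t\rangle))$ other terms. So for every coordinate, heavy or light,

$$\|(1+L_z|\cdot|)^{\alpha e_z}E_z\|_{1/e_z}\lesssim\sqrt y\,L_z^{-e_z}\langle t\rangle^{e_z-1/2+2\alpha e_z}\log(2\langle t\rangle).$$

Retaining only $\ell\lesssim\ell_0$ in $z_0$ gains a factor $\min(1,\ell_0/\ell_1)^{\gamma_{z_0}}\le(\ell_0/\ell_1)^\delta$. Multiplying these bounds and using (14) and (15) proves (11) and its refinement.

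For (12), take $\alpha=0$. Periodization preserves the $L^1$ norm of $E_I$. For $\ell\ge2$ it multiplies the supremum by $O(1+\omega/\ell)=O(1+|t|)$. By interpolation, it multiplies the bound (16) by $O((1+|t|)^{1-e})$. The constant term of $E^\circ$ obeys the resulting bound for a light block with $\ell=1$. The same argument now applies, since $\sum_z(1-e_z)=k-r$. ∎

### C. A local limit theorem

Write $\lambda=(\lambda_z)$, $H(x)=\sum_zh_z(x_z)$, and $\sigma_b=\min\{H(x):Ax=b\}$, with $\min\emptyset=\infty$.

Let $\varsigma_b$ be Lebesgue measure on $\{Ax=b\}$, normalized so that $\mathbb Z^k\cap\ker A$ has covolume one. Since $A\mathbb Z^k=\mathbb Z^r$, we have $dx=d\varsigma_b\,db$. Abbreviate $\chi_z=\chi(h_z/y)$, and define

$$\Psi_b(t)=\int e^{itH}\prod_z\bar w_z\chi_z\;d\varsigma_b,\qquad \Phi_b(t)=\sum_{m\in\mathbb Z^k:\,Am=b}e^{itH(m)}\prod_z(w_z\chi_z)(m_z).$$

Apply Fourier inversion in $b$ to each choice of blocks. The resulting series converges absolutely by Lemma A.1, and the case $t=0$ shows that the measure defining $\Psi_b$ is finite. We obtain

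$$|\Psi_b(t)|\lesssim\Omega(t),\qquad|\Phi_b(t)|\lesssim\Omega(t)(1+|t|)^{k-r}.\tag{17}$$

By (10), the image of $\prod_z\bar w_z\chi_z\,d\varsigma_{A\lambda}$ under $H$ therefore has a continuous density

$$f(u)=\frac1{2\pi}\int e^{-itu}\Psi_{A\lambda}(t)\,dt\lesssim Q.\tag{18}$$

**Lemma A.2.** *Let $\kappa(u)$ be $e^{-u}\mathbb I\{u>0\}$ or $e^{-u}\mathbb I\{u\ge0\}$. For every $b\in\mathbb Z^r$ with $\sigma_b<\infty$,*

$$\sum_{Am=b}\kappa(H(m)-\sigma_b-y)\prod_z(w_z\chi_z)(m_z)=f(y)+O\bigl((1+\sigma_b)\,Q\,y^{-\delta+2\epsilon}\bigr).$$

*Proof:* **Step 1: from the sum to the integral.** We show that for $|t|\le1$,

$$|\Phi_b(t)-\Psi_b(t)|\lesssim y^{\epsilon-\delta}\,\Omega(t)\langle t\rangle^{2\delta}.\tag{19}$$

Put $\ell_0=2\langle t\rangle y^\epsilon$. If $\ell_0\langle t\rangle\ge y$, then (19) follows from (17). Otherwise $\ell_0<y$, and every heavy block has size greater than $\ell_0$.

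Discard from $\Phi_b$ and $\Psi_b$ all terms in which some light coordinate contributes its remainder or a block with $\ell<\ell_0$. By (13), these terms are bounded by the right side of (19).

There remain $O(\log^k(2y))$ choices of blocks, all with sizes $\ell_z\ge\ell_0$. For each choice, (8) shows that the derivatives of order $j$ of the summand are

$$O\Bigl(y^{-j\epsilon}\prod_z\sqrt{Y_z}/\ell_z\Bigr).$$

Its support has $\varsigma_b$-measure $O(\prod_{z\notin S}\ell_z)$ for any basis $S$. Take $S$ attaining $\Lambda$, and note that $\ell_z\ge L_z/y$. Poisson summation on the affine lattice $\{m:Am=b\}$ then shows that, for $j>k-r$, the sum and the integral differ by $O(y^{-j\epsilon}y^{r+1}Q)$. This is negligible for large $j$, because $\langle t\rangle\le2y$.

Finally, replace $w_z$ by $\bar w_z$ in the integral, one coordinate at a time. By (5) and (8), the difference on a block is $O(1/\ell)$ times an amplitude. A heavy coordinate therefore contributes $O(\Omega(t)/y)$. By (13), a light coordinate contributes at most a constant times

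$$\Omega(t)\sum_{\ell\ge\ell_0}\ell^{-1}(\ell\langle t\rangle/y)^\delta\lesssim\Omega(t)(\langle t\rangle/y)^\delta.$$

This proves (19).

**Step 2: moving $b$ to $A\lambda$.** Write $b=Ax$ with $H(x)=\sigma_b$. By (6) and (7), $|x_z-\lambda_z|\lesssim(1+\sigma_b)L_z/\sqrt y$. Hence

$$|\theta\cdot(b-A\lambda)|\lesssim(1+\sigma_b)\,y^{-1/2}|\theta|_*.$$

Use $|e^{iu}-1|\le2|u|^{2\delta}$ in the inversion formula, and apply (11) with $\alpha=2\delta$. This gives

$$|\Psi_b(t)-\Psi_{A\lambda}(t)|\lesssim(1+\sigma_b)\,y^{-\delta}\,\Omega(t)\langle t\rangle^{4\delta r}.\tag{20}$$

**Step 3: smoothing $\kappa$.** Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $U=y^\delta$ and $\kappa^\pm(u)=e^{-u}\vartheta(Uu\pm1)$, so that $\kappa^-\le\kappa\le\kappa^+$. The transforms $\hat\kappa^\pm(t)=\int\kappa^\pm(u)e^{-itu}du$ satisfy, for every $j$,

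$$\hat\kappa^\pm(t)=1+O(U^{-1}+|t|),\qquad|\hat\kappa^\pm(t)|\lesssim(1+|t|)^{-1}(1+|t|/U)^{-j}.$$

The sum in the lemma lies between the two numbers

$$\frac1{2\pi}\int\hat\kappa^\pm(t)\,e^{-it(y+\sigma_b)}\,\Phi_b(t)\,dt.$$

On $|t|\le1$ we have $\hat\kappa^\pm(t)e^{-it\sigma_b}=1+O((1+\sigma_b)(\langle t\rangle/y)^\delta)$. By (10), (17), (19) and (20), this part of the integral agrees with the corresponding part of (18), at $u=y$, within the required error.

The part of (18) with $|t|>1$ is $O(Qy^{-\beta+\epsilon})$. By (17), the part of the present integral with $|t|>1$ is $O(Qy^{-\beta+\epsilon}U^{k/2+\epsilon})$. Both are within the required error provided that

$$\delta(k+2)\le2\beta=k-2r-2.$$

If $k+2\le12r$, this follows from $\delta<(k-2r-2)/(12r)$. Otherwise $k\ge4r+6$, and it follows from $\delta<1/2$. ∎

We next identify $f(y)$. Put $\Sigma=A\,\mathrm{diag}(v_z(\lambda_z))A^{\mathsf T}$. We use two choices of coordinates.

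- Under (A1), the rows of $A$ form a basis of the lattice $W\cap\mathbb Z^k$, with the $K$ group indicators first. Such a basis exists because the indicators generate a primitive sublattice. Also $A\mathbb Z^k=\mathbb Z^r$, because $W\cap\mathbb Z^k$ is primitive. We take $\lambda_z=n\mu(z)$ and $M_z=\infty$.
- Under (A2), assume $\rho=n_1/n\le1/2$. There is one coordinate for each letter $z\in\mathsf X$, with $M_z=n(\mu(1,z)+\mu(2,z))$ and $\lambda_z=\rho M_z$. We take $A=(1,\dots,1)$. In this case the symbols $k$ and $r$ of Appendices B and C stand for $|\mathsf X|$ and $1$.

In both cases $k-r=d$. The set $\{Ax=A\lambda\}$, within the domain of $H$, parametrizes $q\in\mathcal F_\mu$, with

$$H(x)=nD(q\|\mu),\qquad\prod\frac{v_z(\lambda_z)}{v_z(x_z)}=\prod\frac{\mu}{q},\qquad\sum\frac{(x_z-\lambda_z)^2}{v_z(\lambda_z)}=n\|q-\mu\|_\mu^2.$$

The cutoffs equal one on $\{H\le2y\}$. The substitution $x_z=\lambda_z+\sqrt{v_z(\lambda_z)}\,\zeta_z$ thus gives, for $u<2y$,

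$$\sqrt{\det(2\pi\Sigma)}\int_0^uf=(n/2\pi)^{d/2}J_\mu(u/n).$$

Differentiating at $u=y$, we obtain

$$\sqrt{\det(2\pi\Sigma)}\,f(y)=y^{d/2-1}B_\mu(y/n)/\Gamma(d/2).\tag{21}$$

### D. Proof of Lemma II.1

Given $\mu$ and $\tau>0$, multiply the sample sizes by an integer so that $y=n\tau\ge1$. The continuity of $f$ shows that $J_\mu$ is continuously differentiable near $\tau$. The Cauchy–Binet formula and (7) give $\sqrt{\det\Sigma}\lesssim\Lambda y^{-r/2}$. So (18) and (21) give $B_\mu(\tau)\lesssim1$.

For $0<\tau<\tau_\mu$, the divergence takes the value $\tau$ at a relative interior point of $\mathcal F_\mu$. Its radial derivative there is positive. A neighborhood of that point shows that $J_\mu'(\tau)>0$. For $\tau\ge\tau_\mu$, $J_\mu$ is constant.

Finally, consider a ray $q=\mu+su$ in $\mathcal F_\mu$ with $\|u\|_\mu=1$, and put $\eta=s/\sqrt{\min_z\mu(z)}$. For small $\eta$, the divergence is $\frac12s^2(1+O(\eta))$ and its derivative is $s(1+O(\eta))$. The weight in (1) is $1+O(\eta)$. Polar coordinates give the last bound of the lemma when $\tau/\min_z\mu(z)$ is small. The boundedness of $B_\mu$ gives it otherwise. ∎

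### E. Proof of Theorem II.2 under (A1)

The counts are independent Poisson variables conditioned on the group totals. Hence, for $m$ with these totals,

$$P_\mu\{N=m\}=c\,e^{-H(m)}\prod_zg(m_z),\qquad c=\prod_sg(n_s)^{-1}.\tag{22}$$

Convex duality gives

$$\sigma_b=\sup_\theta\Bigl[\theta\cdot b-\sum_z\lambda_z(e^{\theta\cdot a_z}-1)\Bigr].\tag{23}$$

Thus $H(N)-\sigma_{AN}$ is the infimum over $\theta$ of $\sum_z[N_z\log(N_z/\lambda_z^\theta)-N_z+\lambda_z^\theta]$, where $\lambda_z^\theta=\lambda_ze^{\theta\cdot a_z}$. Minimizing over the first $K$ coordinates of $\theta$ restores the group totals. It follows that $T=H(N)-\sigma_{AN}$.

Below, $b$ ranges over the integer vectors whose first $K$ coordinates are $n_1,\dots,n_K$ and for which $\sigma_b<\infty$. The next lemma does not use (A1).

**Lemma A.3.** *We have*

$$c\sum_b(1+\sigma_b)e^{-\sigma_b}\lesssim\Lambda y^{-r/2},\qquad c\sum_be^{-\sigma_b}=\sqrt{\det(2\pi\Sigma)}+O(\Lambda y^{-(r+1)/2}).$$

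*Proof:* Let the basis $S$ maximize $R=\prod_{z\in S}(1+\sqrt{\lambda_z})$, and put $\lambda_*=\min_{z\in S}\lambda_z$. By (7), it suffices to prove the two statements with bounds $R$ and $R/(1+\sqrt{\lambda_*})$, respectively.

In each group choose a cell $z_s$ with $\lambda_{z_s}\ge n_s/k$. For $j\ge1$, consider the vectors $b+\sum_si_sa_{z_s}$, where $\sigma_b\le j$ and the integers $i_s$ satisfy $0\le i_s\le\sqrt{n_s}$. These vectors are distinct. By (6), each has the form $Ax$ with $|x_z-\lambda_z|\lesssim j(1+\sqrt{\lambda_z})$.

By the exchange argument preceding (15), the coordinates of $A(x-\lambda)$ in the basis $S$ obey the same bounds. There are $O(j^rR)$ integer vectors with this property. Since $c\lesssim\prod_s\sqrt{n_s}$, we get $c\,\#\{b:\sigma_b\le j\}\lesssim j^rR$. This proves the first statement.

Because $\sqrt{\det\Sigma}\lesssim R$, the second statement follows when $\lambda_*$ is bounded. Suppose that $\lambda_*$ is large, and put $\xi=\Sigma^{-1/2}(b-A\lambda)$. The smallest eigenvalue of $\Sigma$ is $\gtrsim\lambda_*$. Taylor expansion in (23) gives

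$$\sigma_b=\tfrac12|\xi|^2+O(|\xi|^3/\sqrt{\lambda_*})$$

when $|\xi|/\sqrt{\lambda_*}$ is small. By convexity, $\sigma_b\gtrsim|\xi|$ for all $|\xi|\ge1$. Hence $|e^{-\sigma_b}-e^{-|\xi|^2/2}|\lesssim\lambda_*^{-1/2}e^{-c_0|\xi|}$ for some constant $c_0>0$.

The lattice of values of $\xi$ has mesh $O(\lambda_*^{-1/2})$. Comparison with the Gaussian integral over the last $r-K$ coordinates gives

$$\sum_be^{-\sigma_b}=(1+O(\lambda_*^{-1/2}))\,(2\pi)^{(r-K)/2}\Bigl(\det\Sigma\Big/\prod_sn_s\Bigr)^{1/2}.$$

Here we used that the leading $K\times K$ block of $\Sigma$ is $\mathrm{diag}(n_s)$. This also shows that $n_s\gtrsim\lambda_*$. Stirling's formula for $c$ completes the proof. ∎

By Chernoff's bound, $P_\mu\{h_z(N_z)>2y\}\le2e^{-2y}$. Inserting the cutoffs in (22) therefore gives

$$P_\mu\{T>y\}=e^{-y}c\sum_be^{-\sigma_b}\sum_{Am=b}\kappa(H(m)-\sigma_b-y)\prod_z(w_z\chi_z)(m_z)+O(e^{-2y}).$$

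Apply Lemmas A.2 and A.3, using $f\lesssim Q$ and $Q\Lambda y^{-r/2}=y^{d/2-1}$. By (21),

$$P_\mu\{T>y\}=\frac{e^{-y}y^{d/2-1}}{\Gamma(d/2)}\Bigl(B_\mu(y/n)+O(y^{-\delta+2\epsilon})\Bigr).\tag{24}$$

Since $1-F_d(2y)=e^{-y}y^{d/2-1}(1+O(1/y))/\Gamma(d/2)$ and $B_\mu$ is bounded, (2) follows. The other choice of $\kappa$ treats $\{T\ge y\}$. ∎

### F. Proof of Theorem II.2 under (A2)

We may assume that $y$ is large, since both terms in (2) are bounded when $y$ is bounded.

Let $M_z$ now be the observed pooled count of letter $z$, with mean $\bar M_z$. Given $M$, the counts $N_z$ of the first sample are independent Binomial$(M_z,\rho)$ variables conditioned on having sum $n_1$. With $\lambda_z=\rho M_z$ we have $T=H(N)$ and $A\lambda=n_1$.

If $M_z=0$, we regard the coordinate as light, with no blocks and with a remainder of weight one at $0$. The proofs of Lemmas A.1 and A.2 apply unchanged, and $f=0$.

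Write $f_M$ for the density (18). For every value of $M$ we have $\Lambda\asymp y+\sqrt{n_1y}$, so the order of $Q$ does not depend on $M$. Also $\Sigma=n\rho(1-\rho)$. The reciprocal probability of the conditioning event is

$$\frac{g(n)}{g(n_1)g(n_2)}=\sqrt{2\pi\Sigma}+O(1)\lesssim\Lambda/\sqrt y.$$

Given $M$, each $N_z$ is hypergeometric and obeys the binomial Chernoff bound [23]. The cutoffs again cost $O(e^{-2y})$. Lemma A.2 with $\sigma_b=0$ now gives

$$e^yP\{T>y\mid M\}=\sqrt{2\pi\Sigma}\,f_M(y)+O(y^{d/2-1-\delta+2\epsilon}).\tag{25}$$

By (21), this is the conditional statement of Section II-B. To deduce (24), it remains to show that

$$\mathbb E f_M(y)=f_{\bar M}(y)+O(Qy^{-\delta+4\epsilon}).\tag{26}$$

We always have $f_M\lesssim Q$. By Bernstein's inequality, outside an event of probability $O(1/y)$ we have $|M_z-\bar M_z|\le y^\epsilon(1+\sqrt{\bar M_z})$ for all $z$. On that good event we change $\bar M$ into $M$ one coordinate at a time, keeping $\lambda_z=\rho M_z$. The scales $L_z$ change by bounded factors. We use the formula

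$$f(y)=\frac1{4\pi^2}\iint e^{-ity}\prod_zG_z(t,\theta)\,d\theta\,dt,\qquad G_z(t,\theta)=\int\bar w_z\chi_z\,e^{ith_z+i\theta(x-\lambda_z)}dx.$$

If $\bar M_z\le y^{4\epsilon}$, the coordinate is light before and after the change, and its blocks have size $O(y^{4\epsilon})$. By (10) and (13), both values of $f(y)$ are $O(Qy^{-\delta+4\epsilon})$.

Otherwise $M_z=(1+\eta)\bar M_z$, with $|\eta|\le2y^\epsilon\bar M_z^{-1/2}\le1/4$. Rescale $x$ by $1+\eta$. In terms of the old coordinate, the new factor is

$$\tilde G_z=\sqrt{1+\eta}\int\bar w_z\,\chi((1+\eta)h_z/y)\,e^{i(1+\eta)(th_z+\theta(x-\lambda_z))}dx.$$

Put $\Delta=|\eta|(\langle t\rangle+L_z|\theta|)$. If $\Delta\le1$, then by (8) the difference $\tilde G_z-G_z$ is $O(\Delta)$ times a sum of integrals of the form (9). In all cases, therefore,

$$|\tilde G_z-G_z|\lesssim\Delta^{2\delta}(E_z+\tilde E_z),$$

where $\tilde E_z$ is the envelope of the new coordinate.

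If $\bar M_z\ge y$, then $|\eta|^{2\delta}\lesssim y^{\epsilon-\delta}$. If $\bar M_z<y$, both coordinates are light with blocks of size $O(\bar M_z)$, so (13) supplies the additional factor $(\bar M_z\langle t\rangle/y)^\delta$. In either case, Lemma A.1 bounds the change in $f(y)$ by a constant times

$$y^{\epsilon-\delta}\int\Omega(t)\langle t\rangle^{5\delta}dt\lesssim Qy^{\epsilon-\delta}.$$

This proves (26), and with it the theorem. ∎

### G. Proof of Proposition III.1

(i) Fix $n$ and $y$. Let the probability of one letter tend to zero, keeping the others equal. For that coordinate, the set $\{h\le4y\}$ shrinks to $\{0\}$. By (13) and (21), $B_\mu(y/n)\to0$.

The lower limit of $P_\mu\{T>y\}$ is at least the corresponding probability for the uniform law on $k-1$ letters. As $n\to\infty$, that probability tends to $1-F_{d-1}(2y)$. The supremum of the left side of (2) over $n$ and $\mu$ is therefore at least

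$$\frac{1-F_{d-1}(2y)}{1-F_d(2y)}\asymp y^{-1/2}.$$

(ii) The polytope $\mathcal F_\mu$ is parametrized by $u\in[-1,1]^d$. The $j$-th two-by-two table has diagonal entries $(1+u_j)/(4d)$ and off-diagonal entries $(1-u_j)/(4d)$. The weight in (1) is $\prod_j(1-u_j^2)^{-1}$, which has infinite integral.

Let $0\le\phi\le1$ be continuous, with compact support in the interior of the simplex. By (22),

$$\mathbb E[e^T\phi(\Gamma_n)]=c\sum_be^{-\sigma_b}\sum_{Am=b}\phi(m/n)\prod_zg(m_z).$$

By Stirling's formula, the inner sum is a Riemann sum. The proof of Lemma A.3 shows that the outer weights have total mass $(1+o(1))\sqrt{\det(2\pi\Sigma)}$ and concentrate at $b/n=A\mu$. Hence

$$n^{-d/2}\,\mathbb E[e^T\phi(\Gamma_n)]\to(2\pi)^{-d/2}\int_{\mathcal F_\mu}\phi\prod_z\sqrt{\mu(z)/q(z)}\,d\mathrm{vol}_\mu.$$

Letting $\phi$ increase to one on the interior gives $n^{-d/2}\mathbb Ee^T\to\infty$.

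On the other hand, $T\le n\log2$. If the ratio in the proposition were bounded, we would have

$$\mathbb Ee^T=1+\int_0^{n\log2}e^yP_\mu\{T>y\}\,dy=O(n^{d/2}),$$

a contradiction. ∎
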